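\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\LL}{\widetilde{\mathbb{L}}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\DA}{\mathrm{D}(\mathrm{A})}
\newcommand{\I}{\mathrm{I}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathscr{G}}
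\newcommand{\F}{\mathfrak{F}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}

\begin{document}

\title[Solvability of feedback controlled CBFeD equations]{A short proof of a solvability theorem for feedback controlled convective Brinkman-Forchheimer extended Darcy equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Convective Brinkman-Forchheimer extended Darcy equations, state constraint, penalization, Galerkin method, feedback stabilization}
\subjclass[2020]{Primary 35Q35, 93D15; Secondary 35K86, 76D03}

\begin{abstract}
We study the controlled convective Brinkman-Forchheimer extended Darcy (CBFeD) system
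\[
\frac{\partial\uu}{\partial t}-\mu\Delta\uu+(\uu\cdot\nabla)\uu+\alpha\uu+\beta|\uu|^{r-1}\uu+\gamma|\uu|^{q-1}\uu+\nabla p=\g_0+\mathbf{U},\qquad\nabla\cdot\uu=0,
\]
on a torus of dimension $d\in\{2,3\}$. Here $\mu,\alpha,\beta>0$, $\gamma\in\R$, $1\leq q<r$ and $r\geq3$, with $4\beta\mu>1$ if $d=r=3$. The feedback $\mathbf{U}$ combines a bounded linear operator with the normal cone to a closed convex set which contains the origin and is invariant under the resolvent of the Stokes operator. A theorem of Gautam, Kinra and Mohan states that the closed-loop system has a unique weak solution for square integrable data satisfying the constraint, provided $2\beta\mu>1$ when $d=r=3$. We give a short, elementary proof of this theorem in the above range of parameters. It consists of three estimates for one system of ordinary differential equations and one passage to the limit, and it does not use the theory of $m$-accretive operators. Exponential stabilization within the constraint set follows in a few lines.
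\end{abstract}

\maketitle

\section{Introduction}

Slow flow through a saturated porous medium obeys Darcy's law, in which the drag is linear in the velocity. At higher speeds one adds Forchheimer's nonlinear drag, Brinkman's viscous term and the convective term of the Navier-Stokes equations (NSE). If the drag also contains a power of lower order, which may feed energy into the flow, the resulting system is called the convective Brinkman-Forchheimer extended Darcy (CBFeD) system (cf. \cite{MTT}). This note simplifies the solvability theory on which the feedback stabilization results of \cite{GKM} for this system rest.

\subsection{The model}
Let $\Td=(\R/\mathrm{L}\mathbb{Z})^d$, where $\mathrm{L}>0$ and $d\in\{2,3\}$. The velocity $\uu$ and the pressure $p$ satisfy
\begin{equation}\label{model}
\frac{\partial\uu}{\partial t}-\mu\Delta\uu+(\uu\cdot\nabla)\uu+h(\uu)+\nabla p=\g_0+\mathbf{U},\qquad\nabla\cdot\uu=0\quad\text{in }\Td\times(0,\infty),
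\end{equation}
where $\g_0$ is a given force, $\mathbf{U}$ is the control, and
\[
h(a):=\alpha a+\beta|a|^{r-1}a+\gamma|a|^{q-1}a,\qquad a\in\R^d.
\]
We assume throughout that
\begin{equation}\label{range}
\mu,\alpha,\beta>0,\quad\gamma\in\R,\quad1\leq q<r,\quad r\geq3,\quad\text{and}\quad4\beta\mu>1\ \text{ if }\ d=r=3.
\end{equation}

\subsection{Stabilization}
Let $\y_e$ be an equilibrium of class $\mathrm{H}^2$, and put $\y=\uu-\y_e$. One wants $\y(t)$ to decay exponentially while it stays in a prescribed closed convex set $\K$. The feedback used for this purpose is
\[
\mathbf{U}\in-\F\y-\partial\I_{\K}(\y),
\]
where $\F$ is a bounded linear operator and $\partial\I_{\K}$ is the normal cone to $\K$. The first term produces the decay, and the second enforces the constraint. The decay is easy to prove once the closed-loop inclusion is known to have a sufficiently regular solution. The substantial question is therefore solvability.

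\subsection{Literature survey}
For the equations without a constraint we refer to \cite{HR,KZ,MTT}. The idea of absorbing the convective term into the damping term is found in these works. In particular, Hajduk and Robinson \cite{HR} obtained global strong solutions on the torus for $d=r=3$, $\gamma=0$ and $4\beta\mu\geq1$.

Barbu and Sritharan \cite{BS} constructed feedback controllers which keep solutions of NSE in a convex set. Lefter \cite{Le1,Le2} studied NSE perturbed by a maximal monotone operator and applied this to stabilization. Gautam, Kinra and Mohan treated the convective Brinkman-Forchheimer equations with regular data in \cite{GKM0}, and the system \eqref{model} with square integrable data in \cite{GKM}. All these papers use $m$-accretive operators. The result which we reprove is \cite[Theorem 3.3]{GKM}, and we know of no proof other than the one given there.

Two recent papers treat related problems by other methods. The authors of \cite{JGM} apply a regularized Galerkin scheme to a hemivariational inequality for the CBFeD system. Their multivalued term acts pointwise and has linear growth, so it does not cover normal cones. Kashiwabara \cite{Ka} uses Rothe's method to obtain local strong solutions of variational inequalities of Navier-Stokes type, with initial data of class $\mathrm{H}^1$.

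\subsection{Difficulties and approaches}
The proof in \cite{GKM} first shows that the stationary operator is quasi-$m$-accretive and identifies its domain. It then smooths the data and solves a Yosida approximation by nonlinear semigroup theory. The time derivative is estimated through difference quotients, in terms of the time derivative of the smoothed force. A Cauchy sequence argument and the Minty-Browder technique complete the proof.

We instead truncate at frequency $n$ and, at the same time, replace $\I_{\K}$ by the penalty $\frac n2\operatorname{dist}(\cdot,\K)^2$. The apparent obstacle is that the Galerkin projection $\PP_n$ need not map $\K$ into itself. However, $\PP_n$ moves a regular point $\z\in\K$ by $O(1/n)$, so the penalty at $\PP_n\z$ is only $O(1/n)$. We test the equation for the approximation $\y_n$ with
\[
\y_n-\PP_n\z,\qquad t\A\y_n,\qquad t\y_n',
\]
where $\A$ is the Stokes operator. The first multiplier gives both the energy estimate and the initial condition. Against the second the penalty has a good sign, and against the third it is an exact derivative. Thus the penalty force never has to be estimated in advance, and the data need no smoothing. The Arzel\`a-Ascoli theorem then gives the limit. The competition between convection and damping is confined to one lower bound for the linearized operator, namely \eqref{key}. This bound yields both the $\mathrm{H}^2$-estimate and uniqueness, and it is the only place where cases are distinguished.

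The individual tools are classical. Penalization and the Galerkin method are developed in \cite{Li}. The multiplier $t\y'$, and the sign property which follows from invariance under the resolvent, come from the theory in Br\'ezis \cite[Chapters III and IV]{Br}. The sign property and the multiplier $\A\y$ are also used in \cite{BS,GKM}.

\subsection{Novelties}
Our contribution is the arrangement of these tools into a short proof. It relies only on Sobolev inequalities, the projection onto a convex set, existence for ordinary differential equations, Gronwall's inequality, weak compactness and the Arzel\`a-Ascoli theorem. It also gives slightly more than \cite[Theorem 3.3]{GKM}: the condition $2\beta\mu>1$ for $d=r=3$ is relaxed to $4\beta\mu>1$, and $\sqrt t\,\y'$ is shown to be square integrable in space and time.

\subsection{Organization of the paper}
Sec.~\ref{fn} fixes the notation. The solvability theorem is stated in Sec.~\ref{solv} and proved in Sec.~\ref{proof}. In Sec.~\ref{stab} we deduce exponential stabilization. Appendix~\ref{app} proves the time-independent inequalities used in Sec.~\ref{proof}, and it can be read first.

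\section{Functional settings and operators}\label{fn}

\subsection{Function spaces}
Let $\mathcal{V}$ be the space of smooth divergence-free vector fields on $\Td$, with no condition on the mean. Its closures in $\mathrm{L}^2$, $\mathrm{H}^1$ and $\mathrm{L}^{r+1}$ are denoted by $\HH$, $\VV$ and $\LL^{r+1}$. The embedding $\VV\hookrightarrow\HH$ is compact. The space $\XX:=\VV\cap\LL^{r+1}$ is separable, and mollification shows that $\mathcal{V}$ is dense in it. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $\mathrm{L}^2$, $\|\cdot\|_s$ for the norm of $\mathrm{L}^s$, and $\langle\cdot,\cdot\rangle$ for the pairing of $\XX'$ with $\XX$. We set
\[
\sigma:=\frac{r+1}{r}\in(1,2).
\]
The letters $c$ and $C$ denote positive constants which may change from line to line.

\subsection{Linear operator}
Let $\mathcal{P}$ be the orthogonal projection of $\mathrm{L}^2$ onto $\HH$. On the torus, the Stokes operator is $\A=-\Delta$, with domain $\DA=\VV\cap\mathrm{H}^2\hookrightarrow\mathrm{L}^\infty\cap\mathrm{W}^{1,4}$. Let $\PP_n$ be the orthogonal projection of $\HH$ onto the finite-dimensional space $\HH_n$ of fields whose Fourier modes $k\in\mathbb{Z}^d$ satisfy $|k|\leq n$. It commutes with derivatives, and Parseval's identity gives
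\begin{equation}\label{tail}
\|\z-\PP_n\z\|\leq\frac{\mathrm{L}}{2\pi n}\|\nabla\z\|,\qquad\z\in\VV.
\end{equation}

\subsection{Bilinear operator}
The trilinear form $b(\uu,\vv,\w):=\int_{\Td}(\uu\cdot\nabla)\vv\cdot\w\dd x$ is bounded on $\VV\times\VV\times\VV$ and satisfies
\begin{equation}\label{skew}
b(\uu,\vv,\w)=-b(\uu,\w,\vv),\qquad b(\uu,\w,\w)=0.
\end{equation}
For $\uu\in\DA$ we put $\B(\uu):=\mathcal{P}[(\uu\cdot\nabla)\uu]\in\HH$.

\subsection{Nonlinear operator}
The map $h$ is of class $\mathrm{C}^1$, and $|h'(a)|\leq C(1+|a|^{r-1})$. It is the gradient of
\[
\Phi(a):=\frac\alpha2|a|^2+\frac{\beta}{r+1}|a|^{r+1}+\frac{\gamma}{q+1}|a|^{q+1}+C_0,
\]
where $C_0$ is chosen so that $\Phi\geq0$. The Jacobian of $|a|^{s-1}a$ is symmetric, with eigenvalues $|a|^{s-1}$ and $s|a|^{s-1}$. Hence
\begin{equation}\label{jac}
h'(a)e\cdot e\geq\big(\beta|a|^{r-1}-q|\gamma||a|^{q-1}\big)|e|^2,\qquad a,e\in\R^d.
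\end{equation}
We collect the stationary terms of \eqref{model} in the operator $\G:\XX\to\XX'$ given by
\[
\langle\G(\uu),\vv\rangle:=\mu(\nabla\uu,\nabla\vv)+b(\uu,\uu,\vv)+\int_{\Td}h(\uu)\cdot\vv\dd x.
\]
If $\uu\in\DA$, then $\G(\uu)=\mu\A\uu+\B(\uu)+\mathcal{P}h(\uu)\in\HH$. All our estimates are expressed through the two quantities
\[
\E(\uu):=1+\|\nabla\uu\|^2+\|\uu\|_{r+1}^{r+1},\qquad\D(\uu):=\|\A\uu\|^2+\int_{\Td}|\uu|^{r-1}|\nabla\uu|^2\dd x.
\]
Note that $\E$ is convex and that $\|\uu\|_{\VV}^2\leq C\E(\uu)$.

\section{Solvability result}\label{solv}

The assumption on the constraint is the same as in \cite{GKM}.

\begin{hypothesis}\label{hyp}
The set $\K\subset\HH$ is closed and convex, it contains $\boldsymbol{0}$, and $(\I+\lambda\A)^{-1}\K\subset\K$ for every $\lambda>0$.
\end{hypothesis}

The subdifferential of the indicator function of $\K$ is empty outside $\K$, and
\[
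\partial\I_{\K}(\y)=\{\xi\in\HH:(\xi,\y-\z)\geq0\text{ for all }\z\in\K\},\qquad\y\in\K.
\]
Let $\PP_{\K}$ be the nearest point projection onto $\K$, and put $\N(\y):=\y-\PP_{\K}\y$. The map $\N$ is Lipschitz on $\HH$, and
\begin{equation}\label{proj}
(\N(\y),\PP_{\K}\y-\z)\geq0,\qquad\y\in\HH,\ \z\in\K.
\end{equation}
Moreover, $\N$ is the gradient of $\frac12\|\N(\cdot)\|^2=\frac12\operatorname{dist}(\cdot,\K)^2$. Indeed, the inequality $\|\N(\y+\w)\|\leq\|\N(\y)+\w\|$, together with the one obtained by interchanging $\y$ and $\y+\w$, gives $\|\N(\y+\w)\|^2=\|\N(\y)\|^2+2(\N(\y),\w)+O(\|\w\|^2)$.

\subsection{Abstract formulation and weak solution}
Fix $T>0$, a field $\y_e\in\DA$ and a bounded linear operator $\F:\HH\to\HH$. With $\f=\mathcal{P}\g_0-\G(\y_e)$, the closed-loop system for $\y=\uu-\y_e$ reads
\begin{equation}\label{incl}
\left\{
\begin{aligned}
&\y'+\G(\y+\y_e)-\G(\y_e)+\F\y+\partial\I_{\K}(\y)\ni\f\quad\text{a.e. in }(0,T),\\
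&\y(0)=\y_0.
\end{aligned}
\right.
\end{equation}

\begin{definition}\label{def}
A \emph{weak solution} of \eqref{incl} is a function
\[
\y\in\mathrm{C}([0,T];\HH)\cap\mathrm{L}^2(0,T;\VV)\cap\mathrm{L}^{r+1}(0,T;\LL^{r+1})
\]
with $\y(0)=\y_0$ and with the following properties for each $\tau\in(0,T)$. First, $\y'\in\mathrm{L}^{\sigma}(\tau,T;\HH)$. Second, there is a selection $\xi(t)\in\partial\I_{\K}(\y(t))$, defined for a.e. $t\in(\tau,T)$, such that
\begin{multline}\label{weak}
(\y(t),\vv(t))-(\y(\tau),\vv(\tau))-\int_\tau^t(\y,\vv')\dd s+\int_\tau^t\langle\G(\y+\y_e)-\G(\y_e),\vv\rangle\dd s\\
+\int_\tau^t(\F\y+\xi,\vv)\dd s=\int_\tau^t(\f,\vv)\dd s
\end{multline}
for all $t\in[\tau,T]$ and all smooth divergence-free fields $\vv$ on $\Td\times[\tau,T]$.
\end{definition}

\begin{theorem}\label{main}
Let $d\in\{2,3\}$, and assume \eqref{range} and Hypothesis \ref{hyp}. For every $\y_0\in\K$ and $\f\in\mathrm{L}^2(0,T;\HH)$, the problem \eqref{incl} has exactly one weak solution. This solution satisfies $\y(t)\in\K$ for all $t\in[0,T]$ and
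\begin{equation}\label{reg}
\sqrt t\,\y\in\mathrm{L}^\infty(0,T;\VV)\cap\mathrm{L}^2(0,T;\DA),\qquad\sqrt t\,\y'\in\mathrm{L}^2(0,T;\HH).
\end{equation}
The inclusion holds in $\HH$ for a.e. $t$, with a selection $\xi$ which belongs to $\mathrm{L}^\sigma(\tau,T;\HH)$ for every $\tau\in(0,T)$.
\end{theorem}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 3.3]{GKM}. That theorem concerns $d\in\{2,3\}$ and $r\geq3$, where the case $d=r=3$ is restricted to $2\beta\mu>1$ (see also \cite[Subsection 1.3]{GKM}). Definition \ref{def} is \cite[Definition 3.2]{GKM} up to a misprint: the identity printed there has $\y+\y_e$ in the viscous and endpoint terms, where the inclusion requires $\y$.
\end{remark}

\section{Proof of Theorem \ref{main}}\label{proof}

Put $\g:=\f+\G(\y_e)\in\mathrm{L}^2(0,T;\HH)$. For $n\geq1$, consider the following ordinary differential equation in $\HH_n$:
\begin{equation}\label{ode}
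\y_n'+\PP_n\big[\G(\uu_n)+n\N(\y_n)\big]=\PP_n[\g-\F\y_n],\qquad\y_n(0)=\PP_n\y_0,
\end{equation}
where $\uu_n:=\y_n+\y_e\in\DA$. The vector field is locally Lipschitz and the force is square integrable. So there is a maximal solution, which is locally absolutely continuous. We abbreviate $\E_n:=\E(\uu_n)$ and $\D_n:=\D(\uu_n)$, and we note that
\begin{equation}\label{triv}
\|\y_n\|_{\VV}^2+\|\F\y_n\|^2\leq C\E_n.
\end{equation}
In this section, constants may depend on the data of the problem, but not on $n$ or $t$. Only $C_{\z}$ depends on the point $\z$ introduced next.

\medskip\noindent\textbf{\emph{Energy estimate.}}
Let $\z\in\K\cap\DA$, and test \eqref{ode} with $\y_n-\PP_n\z$. Use \eqref{pen} for the penalty, and use \eqref{coer1} with $\ba=\y_e+\PP_n\z$, which is bounded in $\mathrm{H}^2$ uniformly in $n$. This gives
\[
\ddt\|\y_n-\PP_n\z\|^2+c\E_n+n\|\N(\y_n)\|^2\leq C\|\y_n-\PP_n\z\|^2+C_{\z}(1+\|\g\|^2).
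\]
By Gronwall's inequality,
\begin{multline}\label{e0}
\|\y_n(t)-\PP_n\z\|^2+\int_0^t\big(c\E_n+n\|\N(\y_n)\|^2\big)\dd s\\
\leq e^{Ct}\Big(\|\y_0-\z\|^2+C_{\z}\int_0^t(1+\|\g\|^2)\dd s\Big).
\end{multline}
The choice $\z=\boldsymbol{0}$ shows that $\y_n$ exists on all of $[0,T]$ and that
\begin{equation}\label{e1}
\int_0^T\big(\E_n+n\|\N(\y_n)\|^2\big)\dd t\leq C.
\end{equation}

\medskip\noindent\textbf{\emph{Higher regularity estimates.}}
Test \eqref{ode} with $\A\y_n\in\HH_n$. The penalty term is nonnegative by \eqref{sign}. From \eqref{coer2} with $\ba=\y_e$, the bound $\|\A\y_n\|\leq\D_n^{1/2}+C$, \eqref{triv} and Young's inequality, we get
\[
\ddt\|\nabla\y_n\|^2+c\D_n\leq C\E_n\|\nabla\y_n\|^2+C(\E_n+\|\g\|^2).
\]
Multiplying by $t$ and using \eqref{triv} again, we find
\[
\ddt\big(t\|\nabla\y_n\|^2\big)+ct\D_n\leq C\E_n\cdot t\|\nabla\y_n\|^2+C(\E_n+\|\g\|^2).
\]
Gronwall's inequality and \eqref{e1} now yield
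\begin{equation}\label{e2}
\sup_{0\leq t\leq T}t\|\nabla\y_n(t)\|^2+\int_0^Tt\D_n\dd t\leq C.
\end{equation}

Next, test \eqref{ode} with $\y_n'=\uu_n'$. The viscous, drag and penalty terms add up to the time derivative of
\[
\Psi_n:=\frac\mu2\|\nabla\uu_n\|^2+\int_{\Td}\Phi(\uu_n)\dd x+\frac n2\|\N(\y_n)\|^2\geq0.
\]
Hence, by \eqref{growth} and \eqref{triv},
\[
\|\y_n'\|^2+\Psi_n'=(\g-\F\y_n-\B(\uu_n),\y_n')\leq\frac12\|\y_n'\|^2+C(\|\g\|^2+\E_n+\D_n).
\]
Multiply by $t$ and integrate. By \eqref{e1} we have $\int_0^Tt\Psi_n'\dd t\geq-\int_0^T\Psi_n\dd t\geq-C$. Together with \eqref{e1} and \eqref{e2}, this gives
\begin{equation}\label{e3}
\int_0^Tt\|\y_n'\|^2\dd t\leq C.
\end{equation}

\medskip\noindent\textbf{\emph{Passing to the limit.}}
By \eqref{e0}, \eqref{e2} and \eqref{e3}, on each interval $[\tau,T]$ with $\tau>0$ the functions $\y_n$ are uniformly bounded in $\VV$ and equicontinuous in $\HH$. The Arzel\`a-Ascoli theorem and a diagonal argument give a subsequence such that, for every $\tau\in(0,T)$,
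\begin{equation}\label{conv}
\y_n\to\y\ \text{ in }\mathrm{C}([\tau,T];\HH),\qquad\y_n'\rightharpoonup\y'\ \text{ in }\mathrm{L}^2(\tau,T;\HH).
\end{equation}
By weak lower semicontinuity, $\y$ belongs to $\mathrm{L}^2(0,T;\VV)\cap\mathrm{L}^{r+1}(0,T;\LL^{r+1})$ and satisfies \eqref{reg}. Since $\int_0^T\|\N(\y_n)\|^2\dd t\leq C/n$ and $\y$ is continuous on $(0,T]$, we have $\y(t)\in\K$ for all $t\in(0,T]$.

Fix $\tau\in(0,T)$ and put $\uu:=\y+\y_e$. On $\Td\times(\tau,T)$, the sequence $\uu_n$ converges to $\uu$ in $\mathrm{L}^2$ and is bounded in $\mathrm{L}^{r+1}$. It therefore converges in $\mathrm{L}^r$. Hence $\uu_n\otimes\uu_n\to\uu\otimes\uu$ and $h(\uu_n)\to h(\uu)$ in $\mathrm{L}^1$, so that $\G(\uu_n)\to\G(\uu)$ against smooth divergence-free test fields. By \eqref{growth}, \eqref{e1} and \eqref{e2}, the sequence $\G(\uu_n)$ is bounded in the reflexive space $\mathrm{L}^\sigma(\tau,T;\HH)$. So it converges weakly to $\G(\uu)$ in that space. Since $\PP_n\to\I$ strongly on the dual space $\mathrm{L}^{r+1}(\tau,T;\HH)$, equation \eqref{ode} gives
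\[
\xi_n:=n\PP_n\N(\y_n)\rightharpoonup\xi:=\g-\F\y-\G(\uu)-\y'\quad\text{in }\mathrm{L}^\sigma(\tau,T;\HH).
\]
For $\z\in\K\cap\DA$, inequality \eqref{pen} shows that
\[
(\xi_n,\y_n-\z)=n(\N(\y_n),\y_n-\PP_n\z)\geq-C_{\z}/n.
\]
We integrate over an arbitrary measurable subset of $(\tau,T)$ and let $n\to\infty$, using the strong convergence in \eqref{conv}. It follows that $(\xi(t),\y(t)-\z)\geq0$ for a.e. $t$. By Proposition \ref{propK}, we may let $\z$ run through a countable subset of $\K\cap\DA$ which is dense in $\K$. Thus $\xi(t)\in\partial\I_{\K}(\y(t))$ for a.e. $t$. The inclusion in \eqref{incl} therefore holds in $\HH$ for a.e. $t$, and \eqref{weak} follows on integrating by parts in time.

\medskip\noindent\textbf{\emph{Initial data.}}
In \eqref{e0}, let $n\to\infty$ with $t>0$ fixed, and then let $t\to0$. We obtain $\limsup_{t\to0}\|\y(t)-\z\|\leq\|\y_0-\z\|$, and so
\[
\limsup_{t\to0}\|\y(t)-\y_0\|\leq2\|\y_0-\z\|\qquad\text{for all }\z\in\K\cap\DA.
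\]
The right-hand side can be made arbitrarily small, because $\y_0\in\K$ and $\K\cap\DA$ is dense in $\K$. Setting $\y(0):=\y_0$, we have $\y\in\mathrm{C}([0,T];\HH)$. This proves existence, with all the stated properties.

\medskip\noindent\textbf{\emph{Uniqueness.}}
Let $\y_1,\y_2$ be weak solutions in the sense of Definition \ref{def}, with selections $\xi_1,\xi_2$ on $(\tau,T)$. Put $\uu_i:=\y_i+\y_e$ and $\w:=\y_1-\y_2$. Each $\y_i$ is absolutely continuous from $[\tau,T]$ to $\HH$. In \eqref{weak}, take $\vv$ independent of time, in a countable subset of $\mathcal{V}$ which is dense in $\XX$, and differentiate in $t$. For all $t$ outside a single null set, we obtain
\[
(\y_i'(t),\vv)+\langle\G(\uu_i(t)),\vv\rangle+(\F\y_i(t)+\xi_i(t),\vv)=(\g(t),\vv).
\]
By density this holds for all $\vv\in\XX$. Choose $\vv=\w(t)$ and subtract the two identities. The definition of $\partial\I_{\K}$ gives $(\xi_1-\xi_2,\w)\geq0$. Hence, by \eqref{mono} and the boundedness of $\F$,
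\[
\ddt\|\w\|^2\leq C\big(\E(\uu_1)+\E(\uu_2)\big)\|\w\|^2\quad\text{a.e. in }(\tau,T).
\]
The coefficient is integrable on $(0,T)$. Therefore $\|\w(t)\|\leq C\|\w(\tau)\|$ for $t\geq\tau$, with $C$ independent of $\tau$. Letting $\tau\to0$ gives $\w=\boldsymbol{0}$. \qed

\section{Stability}\label{stab}

We now take $\f=\boldsymbol{0}$, which means that $\y_e$ is an equilibrium of \eqref{model} without control. By Theorem \ref{main}, the solution of \eqref{incl} exists and stays in $\K$ for all $t\geq0$. Put
\[
\kappa:=\frac{\|\y_e\|_\infty^2}{4\mu}+\sup_{s>0}\big(q|\gamma|s^{q-1}-\beta s^{r-1}\big)<\infty.
\]

\begin{theorem}\label{decay}
Under the assumptions of Theorem \ref{main}, let $\f=\boldsymbol{0}$, and suppose that $(\F\z,\z)\geq\theta\|\z\|^2$ for some $\theta\in\R$ and all $\z\in\K$. Then $\|\y(t)\|\leq e^{-(\theta-\kappa)t}\|\y_0\|$ for all $t\geq0$.
\end{theorem}

\begin{proof}
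By \eqref{skew}, \eqref{jac} and Young's inequality,
\[
\langle\G(\y+\y_e)-\G(\y_e),\y\rangle=\mu\|\nabla\y\|^2-b(\y,\y,\y_e)+\int_0^1\!\!\int_{\Td}h'(\y_e+s\y)\y\cdot\y\dd x\dd s\geq-\kappa\|\y\|^2.
\]
Also $(\xi,\y)\geq0$, since $\boldsymbol{0}\in\K$. Testing \eqref{incl} with $\y(t)\in\K$ therefore gives $\ddt\|\y\|^2\leq-2(\theta-\kappa)\|\y\|^2$ for a.e. $t>0$. Integrate from $\tau$ to $t$ and let $\tau\to0$.
\end{proof}

\subsection{Infinite-dimensional feedback controllers}
For any $\K$ satisfying Hypothesis \ref{hyp}, the choice $\F=\theta\I$ with $\theta>\kappa$ gives exponential decay for all $\y_0\in\K$. This recovers \cite[Theorem 5.1]{GKM} in the range \eqref{range}.

\subsection{Finite-dimensional feedback controllers}
Let $\K$ be the span of finitely many eigenfunctions of $\A$. This space satisfies Hypothesis \ref{hyp}, and $\PP_{\K}$ is linear. Let $\omega\subset\Td$ be open and nonempty. The elements of $\K$ are trigonometric polynomials, so only $\boldsymbol{0}$ vanishes identically on $\omega$. As $\K$ is finite-dimensional, there is $c_\omega>0$ with $\int_\omega|\z|^2\dd x\geq c_\omega\|\z\|^2$ for all $\z\in\K$. Thus, for $k>0$, Theorem \ref{decay} applies to
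\[
\F\z:=k\mathcal{P}(\mathbf{1}_\omega\PP_{\K}\z),\qquad\theta=kc_\omega.
\]
Taking $k$ large gives any prescribed rate of decay. This recovers \cite[Theorem 5.2]{GKM}, without a smallness condition on $\y_0\in\K$. As in \cite{GKM}, only the linear part of the feedback is localized in $\omega$; the normal cone term need not be.

\appendix
\section{Supporting results}\label{app}

\begin{proposition}\label{propG}
Let $d\in\{2,3\}$ and assume \eqref{range}. For all $\uu,\vv\in\XX$,
\begin{equation}\label{mono}
\langle\G(\uu)-\G(\vv),\uu-\vv\rangle\geq-C\big(\E(\uu)+\E(\vv)\big)\|\uu-\vv\|^2.
\end{equation}
For all $\uu,\ba\in\DA$,
\begin{align}
\|\B(\uu)\|^2+\|\G(\uu)\|^{\sigma}&\leq C\big(\E(\uu)+\D(\uu)\big),\label{growth}\\
(\G(\uu),\uu-\ba)&\geq c\E(\uu)-C_{\ba},\label{coer1}\\
(\G(\uu),\A(\uu-\ba))&\geq c\D(\uu)-C_{\ba}\E(\uu)\big(1+\|\nabla(\uu-\ba)\|^2\big).\label{coer2}
\end{align}
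Here $c$ and $C$ depend only on the torus and the parameters in \eqref{range}, while $C_{\ba}$ depends in addition only on an upper bound for $\|\ba\|_{\mathrm{H}^2}$.
\end{proposition}

\begin{proof}
\textbf{Step I:} \textsl{The linearized operator.}
For $\uu\in\XX$ and $\w\in\VV$ with $\int_{\Td}|\uu|^{r-1}|\w|^2\dd x<\infty$, put
\[
Q(\uu;\w):=\mu\|\nabla\w\|^2+b(\w,\uu,\w)+\int_{\Td}h'(\uu)\w\cdot\w\dd x.
\]
We claim that
\begin{equation}\label{key}
Q(\uu;\w)\geq c\int_{\Td}\big(|\nabla\w|^2+|\uu|^{r-1}|\w|^2\big)\dd x-C\E(\uu)\|\w\|^2.
\end{equation}
Suppose first that $r>3$ or $d=3$. Choose $\nu\in(0,\mu)$, with $4\beta\nu>1$ if $r=3$. By \eqref{skew},
\[
|b(\w,\uu,\w)|=|b(\w,\w,\uu)|\leq\nu\|\nabla\w\|^2+\frac1{4\nu}\int_{\Td}|\uu|^2|\w|^2\dd x.
\]
Now \eqref{key} follows from \eqref{jac} and the scalar inequality
\[
\beta s^{r-1}-q|\gamma|s^{q-1}-\frac{s^2}{4\nu}\geq cs^{r-1}-C,\qquad s\geq0.
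\]
The latter holds because the highest power on the left is $s^{r-1}$, and its total coefficient is positive. In the remaining case $d=2$, $r=3$, Ladyzhenskaya's inequality $\|\w\|_4^2\leq C\|\w\|\|\w\|_{\VV}$ gives
\[
|b(\w,\uu,\w)|\leq\|\nabla\uu\|\|\w\|_4^2\leq\frac\mu2\|\nabla\w\|^2+C\E(\uu)\|\w\|^2,
\]
and we use the scalar inequality without the term $s^2/(4\nu)$.

\smallskip\noindent\textbf{Step II:} \textsl{Proof of \eqref{mono}.}
Put $\w=\uu-\vv$. By \eqref{skew}, we have $b(\uu,\uu,\w)-b(\vv,\vv,\w)=b(\w,\vv+s\w,\w)$ for every $s$. Hence
\[
\langle\G(\uu)-\G(\vv),\w\rangle=\int_0^1Q(\vv+s\w;\w)\dd s,
\]
and \eqref{mono} follows from \eqref{key} and the convexity of $\E$.

\smallskip\noindent\textbf{Step III:} \textsl{Proof of \eqref{growth}.}
Since $|\uu|^2\leq1+|\uu|^{r-1}$, we have $\|\B(\uu)\|^2\leq\E(\uu)+\D(\uu)$. The function $\varphi:=|\uu|^{(r+1)/2}$ satisfies $|\nabla\varphi|\leq\frac{r+1}2|\uu|^{(r-1)/2}|\nabla\uu|$. So the embedding $\mathrm{H}^1\hookrightarrow\mathrm{L}^4$ gives
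\[
\|h(\uu)\|^\sigma\leq C\big(1+\|\uu\|_{2r+2}^{r+1}\big)=C\big(1+\|\varphi\|_4^2\big)\leq C\big(\E(\uu)+\D(\uu)\big).
\]
As $\sigma<2$, $\E\geq1$ and $\|\A\uu\|^2\leq\D(\uu)$, this proves \eqref{growth}.

\smallskip\noindent\textbf{Step IV:} \textsl{Proof of \eqref{coer1} and \eqref{coer2}.}
Since $q<r$, we have $(\G(\uu),\uu)=\mu\|\nabla\uu\|^2+(h(\uu),\uu)\geq c\E(\uu)-C$. By \eqref{skew} and $r\geq3$,
\[
|(\G(\uu),\ba)|\leq\big(\mu\|\nabla\uu\|+\|\uu\|_4^2\big)\|\nabla\ba\|+\|h(\uu)\|_1\|\ba\|_\infty\leq C_{\ba}\E(\uu)^{1/\sigma}.
\]
Since $\sigma>1$, Young's inequality gives \eqref{coer1}.

For $\uu\in\DA$, the fields $(\uu\cdot\nabla)\uu$ and $h(\uu)$ belong to $\mathrm{H}^1$, and $\A\uu=-\Delta\uu$ is divergence-free. We integrate by parts, using $b(\uu,\partial_j\uu,\partial_j\uu)=0$ and $\sum_j\|\nabla\partial_j\uu\|^2=\|\A\uu\|^2$. Then \eqref{key} yields
\[
(\G(\uu),\A\uu)=\sum_{j=1}^dQ(\uu;\partial_j\uu)\geq c\D(\uu)-C\E(\uu)\|\nabla\uu\|^2.
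\]
By \eqref{growth}, we also have $|(\G(\uu),\A\ba)|\leq C_{\ba}(\E(\uu)+\D(\uu))^{1/\sigma}$. Young's inequality and the bound $\|\nabla\uu\|^2\leq2\|\nabla(\uu-\ba)\|^2+C_{\ba}$ give \eqref{coer2}.
\end{proof}

\begin{proposition}\label{propK}
Under Hypothesis \ref{hyp}, the set $\K\cap\DA$ is dense in $\K$, and
\begin{alignat}{2}
(\N(\y),\A\y)&\geq0,&\qquad&\y\in\DA,\label{sign}\\
n(\N(\y),\y-\PP_n\z)&\geq\frac n2\|\N(\y)\|^2-\frac Cn\|\nabla\z\|^2,&\qquad&\y\in\HH,\ \z\in\K\cap\VV.\label{pen}
\end{alignat}
\end{proposition}

\begin{proof}
The operators $J_\lambda:=(\I+\lambda\A)^{-1}$ are linear contractions of $\HH$. They map $\K$ into $\K\cap\DA$ and converge strongly to $\I$ as $\lambda\to0$. This proves the density. For $\y\in\DA$,
\begin{align*}
\lambda(\N(\y),J_\lambda\A\y)&=(\N(\y),\y-J_\lambda\y)\\
&=(\N(\y),\N(\y)-J_\lambda\N(\y))+(\N(\y),\PP_{\K}\y-J_\lambda\PP_{\K}\y).
\end{align*}
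The first term on the right is nonnegative because $J_\lambda$ is a contraction, and the second is nonnegative by \eqref{proj}. Dividing by $\lambda$ and letting $\lambda\to0$, we obtain \eqref{sign}. Finally, by \eqref{proj},
\[
(\N(\y),\y-\PP_n\z)\geq\|\N(\y)\|^2+(\N(\y),\z-\PP_n\z)\geq\frac12\|\N(\y)\|^2-\frac12\|\z-\PP_n\z\|^2,
\]
and \eqref{pen} follows from \eqref{tail}.
\end{proof}

\end{document}
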